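# Non-Adaptive Learning of Erdős–Rényi Graphs at the Shannon Limit from General Subgraph Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-adaptive learning of a graph $G\sim\mathrm{ER}(n,q)$ with $\bar k=\Theta(n^{2\theta})$ expected edges, $\theta\in(0,1)$, when each test applies a known, possibly noisy, rule to the subgraph induced by $s$ chosen vertices. Earlier schemes rely on the rule being edge detection. We allow any rule with a fixed number of outcomes, under two conditions: the mutual information $I_W$ between the subgraph and the outcome is bounded away from zero, and the expected number $m$ of edges per test is at most $\bar k^{1/3-\varepsilon}$. We prove that the optimal number of tests for approximate recovery is $(1+o(1))\,\bar k\log(1/q)/I_W$, and that $O(\bar k\log n)$ tests suffice for exact recovery. The exponent $1/3$ cannot be increased, and the result extends to $d$-uniform hypergraphs with exponent $1/(d+1)$. For noise-sensitive binary rules with $m\le\bar k^{1/5-\varepsilon}$, even exact recovery is possible at the Shannon limit. The decoder for these results is not efficient. For monotone binary rules with $m\le\bar k^{1/17-\varepsilon}$, we give a second scheme that recovers $G$ exactly from $O(\bar k\log n)$ tests, using polynomial time and polynomially many evaluations of the rule.

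## I. Introduction

A pooled experiment on a network selects a set of vertices and returns a little information about the subgraph that they induce. The most studied example is the *edge-detecting* test, which reports whether that subgraph has an edge. If the tests are fixed in advance, then worst-case graphs with $n$ vertices and $k$ edges require $\Omega(\min\{k^2\log n,n^2\})$ of them [1], [2].

Random graphs are much easier. Li, Fresacher and Scarlett [2] showed that an Erdős–Rényi graph with $\bar k$ expected edges can be learned from $O(\bar k\log n)$ such tests. Ta and Scarlett [3] kept this number of tests while reducing the decoding time to $O(\bar k^{1+\delta}\log n)$, and Ta [4] reduced it to $O(\bar k\log n)$. Sharper constants, hypergraphs and noise are listed in [3] as further directions.

All of these schemes use a special feature of edge detection: a negative outcome clears every pair in the test. Many natural experiments lack this feature. An assay may respond only to three mutually compatible compounds, and a probe may report only whether the active nodes of a network are connected. This leads to a basic question. Are random graphs easy to learn because of the form of the test, or would almost any informative test do as well?

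In this paper, we show that the form of the test is essentially irrelevant. Consider a test with boundedly many outcomes that carries $I_W=\Omega(1)$ nats about the subgraph it sees, and that contains at most $\bar k^{1/3-\varepsilon}$ edges on average. Then the number of tests needed for approximate recovery is the entropy of the graph divided by $I_W$, and exact recovery costs only a constant factor more. There are three main obstacles to proving this:

- An outcome need not be conclusive about any pair, so there is no candidate set to prune.
- The probability that two graphs agree on a random test depends on their joint structure, and not only on their distance. For a general rule we have no formula for it.
- A test may contain polynomially many edges, each with a polynomially small effect. Approximation errors must be small compared with that effect.

### A. Related Work

Random hypergraphs were studied under edge detection in [5], [6]. For standard group testing with $N$ items and $N^\theta$ defectives, Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [7] found the exact non-adaptive threshold. It equals the counting bound multiplied by $\max\{1,\frac{\theta}{(1-\theta)\log 2}\}$. Cheng, Jaggi and Zhou [8] studied group tests whose outcome is a monotone stochastic function of the number of defectives.

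The closest precedents for our main theorem are the general results on sparse recovery of Atia and Saligrama [9], Scarlett and Cevher [10], and Niles-Weed and Zadik [11]. The first two use measurement matrices with independent entries. The third assumes that the probability that two signals agree on a test is a function of their overlap. Neither assumption holds for tests on induced subgraphs. To our knowledge, no comparable theorem was known for general subgraph tests.

We use several existing ideas. Conditioning on a few variables in order to decorrelate the others is known as *pinning* [12]–[14]. Our version pins vertices, in the spirit of the Aldous–Hoover representation of exchangeable arrays [15]. Our efficient decoder grows outwards from a small seed, as in the spatially coupled design of [7]. Working with blocks of vertices, and with subproblems on unions of two blocks, follows [3].

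### B. Overview of Techniques and Contributions

*Posterior sampling and pinned vertices.* We use uniformly random tests and output a sample $G'$ from the posterior. Suppose that $G'$ misses a fraction $\delta$ of the edges. Describing $G$ given $G'$ then takes about $\delta\bar k\log(1/q)$ nats. We show that each test accounts for at least about $\delta I_W$ of them, which forces $\delta\to0$ above the Shannon limit.

To do so, we reveal both graphs around $r$ vertices. If $r\gg ms$, then the pairs inside a test become nearly independent. If $r\ll n$, then few other edges are given away. These requirements are compatible when $m\ll\bar k^{1/3}$. The errors in this step are $o(\delta)$, so the argument also yields exact recovery (Theorem 1).

*Noise sensitivity.* If the rule is noise sensitive, then a small fraction of wrong edges changes a much larger fraction of the outcomes. This removes the extra cost of exact recovery when $m\le\bar k^{1/5-\varepsilon}$ (Theorem 2). For example, when $\theta>5/6$, connectivity tests achieve exact recovery at the counting bound. At the same sparsity, standard group testing needs more than seven times the counting bound [7].

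*Blocks and parabolas.* By the chain rule, the information in a test can be extracted one edge at a time, provided that the earlier edges are known. We place blocks of vertices in a finite plane and form tests along parabolas. Decoding pairs in order of slope then makes the earlier edges known in all tests at once (Theorem 3).

| Reference | Test rule | Edges per test | Recovery | Tests | Decoding time |
|---|---|---|---|---|---|
| [3] | edge detection | – | exact | $O(\bar k\log n)$ | $O(\bar k^{1+\delta}\log n)$ |
| [4] | edge detection | – | exact | $O(\bar k\log n)$ | $O(\bar k\log n)$ |
| **Theorem 1** | arbitrary | $\le\bar k^{1/3-\varepsilon}$ | approximate | $(1+\varepsilon)T^*$ | exponential |
| **Theorem 1** | arbitrary | $\le\bar k^{1/3-\varepsilon}$ | exact | $O(\bar k\log n)$ | exponential |
| **Theorem 2** | binary, noise sensitive | $\le\bar k^{1/5-\varepsilon}$ | exact | $(1+\varepsilon)T^*$ | exponential |
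| **Theorem 3** | binary, monotone | $\le\bar k^{1/17-\varepsilon}$ | exact | $O(\bar k\log n)$ | $\mathrm{poly}(n)$ |

*Table I. Results for graphs. The last four rows assume $I_W=\Omega(1)$, and $T^*=\bar k\log(1/q)/I_W$.*

## II. Problem Setup and Preliminaries

Fix $d\ge2$. We use "graph" to mean a $d$-uniform hypergraph, which we identify with its edge set. In $G\sim\mathrm{ER}(n,q)$, each of the $N=\binom nd$ $d$-subsets of $[n]$ is an edge independently with probability $q$. Logarithms are natural, and $h$ is the binary entropy function.

A *test* is an ordered tuple $S$ of $s$ distinct vertices. It induces a graph $G[S]$ on the positions $[s]$. Its outcome $Y$ lies in a fixed finite set $\mathcal Y$ and has law $W(\cdot\mid G[S])$. Outcomes are conditionally independent given the graph and the tests. The *rule* $W$ and the size $s$ are known and may depend on $n$. The rule need not be monotone or invariant under isomorphism. Set
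$$M=\binom sd,\qquad m=qM,\qquad I_W=I(G[S];Y)\quad\text{for a fixed }S.$$

A non-adaptive scheme chooses $T$ tests independently of $G$ and outputs an estimate $\widehat G$. It achieves *approximate recovery* if $\mathbb E|\widehat G\triangle G|=o(\bar k)$, where $\bar k=qN$. It achieves *exact recovery* if $\mathbb P[\widehat G\ne G]\to0$. Exact recovery implies approximate recovery, after replacing any estimate with more than $2\bar k$ edges by the empty graph.

### A. Sparsity Regime

As in [2], [3], we take $q=\Theta(n^{-d(1-\theta)})$ for a fixed $\theta\in(0,1)$. The entropy of $G$ is then $(1+o(1))\bar k\log(1/q)$, and we define the *Shannon limit*
$$T^*=\frac{\bar k\log(1/q)}{I_W}.$$

### B. Assumptions on the Test Rule

We call $W$ *informative* if $I_W\ge I_0$ for a constant $I_0>0$. This forces $m=\Omega(1)$, since otherwise $G[S]$ would be empty with probability tending to one along a subsequence. In particular, $s\to\infty$ and $(s/n)^d=\Theta(m/\bar k)$. Hence, for fixed $j\ge1$ and $\varepsilon>0$,
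$$m\le\bar k^{\frac1{jd+1}-\varepsilon}\quad\Longrightarrow\quad m^js=O(n^{1-\alpha})\ \text{ for a constant }\alpha>0.\tag{1}$$

When $\mathcal Y=\{0,1\}$, we write $f=W(1\mid\cdot)$. Since $I_W=h(\mathbb Ef)-\mathbb Eh(f)$ and $h$ is uniformly continuous, an informative binary rule has $v:=\mathrm{Var}(f)=\Omega(1)$. We use the $q$-biased Fourier expansion [16] in the edge indicators:
$$f(X)=\sum_A\hat f(A)\prod_{e\in A}\frac{X_e-q}{\sqrt{q(1-q)}}.$$

### C. Averaging over Completions

The next lemma says that, in a typical graph, the tests containing a given $d$-set behave like fresh random graphs. For a $d$-set of positions $e\subset[s]$, let $\mathbb E_x$ denote expectation under $\mathrm{ER}(s,q)$ conditioned on $X_e=x$.

**Lemma 1.** *Let $S$ be a random test, independent of $G$, with fixed vertices at the positions $e$. Suppose that $K$ copies of $S$ can be coupled so as to be pairwise disjoint outside these vertices. Let $\phi$ be a function of graphs on $[s]$ with $|\phi|\le B$, and let $0<\lambda\le1/(2B)$. Then, with probability $1-n^{-\omega(1)}$,*
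$$\big|\mathbb E[\phi(G[S])\mid G]-\mathbb E_x\phi\big|\le\lambda\,\mathbb E_x\phi^2+\frac{\log^2n}{\lambda K},$$
*where $x$ indicates whether the fixed vertices form an edge.*

The proof is in Appendix B. The standard inequalities (F1)–(F4) that we use are listed in Appendix A.

## III. Posterior Sampling Approach for Graph Learning

### A. Testing Procedure

The tests $S_1,\dots,S_T$ are independent and uniformly random.

### B. Decoding Procedure

The decoder has a small constant parameter $\gamma>0$ and performs two steps.

1. Independently, with probability $\gamma|\mathcal Y|$, replace each outcome by a uniformly random symbol. Write $D_t=(S_t,Y_t)$ for the resulting data and $D=(D_1,\dots,D_T)$.
2. Output a sample $G'$ from the conditional law of $G$ given $D$.

The first step replaces $W$ by $W_\gamma=(1-\gamma|\mathcal Y|)W+\gamma$, whose entries are at least $\gamma$. Write $I_\gamma=I_{W_\gamma}$. By uniform continuity of entropy, $I_\gamma\to I_W$ as $\gamma\to0$, uniformly in $W$. Implied constants below may depend on $\gamma$.

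### C. Algorithmic Guarantees

**Theorem 1.** *Fix $d\ge2$, $\theta\in(0,1)$ and $\varepsilon>0$. Let $W$ be an informative rule with $m\le\bar k^{\frac1{d+1}-\varepsilon}$, and let $\gamma$ be sufficiently small.*

*(a) With $T=\lceil(1+\varepsilon)T^*\rceil$, the above scheme achieves approximate recovery.*

*(b) With $T=\lceil C_0\bar k\log n\rceil$, for a sufficiently large constant $C_0$, it achieves exact recovery.*

*(c) No non-adaptive scheme using $W$ achieves approximate recovery with $T\le(1-\varepsilon)T^*$.*

The restriction on $m$ cannot be relaxed in general.

**Proposition 1.** *For every $d\ge2$ and $\varepsilon>0$, there are $\theta\in(0,1)$ and an informative, deterministic, monotone rule with $m\le\bar k^{\frac1{d+1}+\varepsilon}$ for which no number of tests gives approximate recovery.*

**Corollary 1.** *Let $d=2$ and $\theta>3/4$. Fix one of the properties of being triangle-free, acyclic, bipartite, planar or 3-colorable, and let each test report whether its subgraph has that property. For a suitable $s$, approximate recovery is possible with $(1+\varepsilon)\bar k\log_2(1/q)$ tests, and exact recovery with $O(\bar k\log n)$ tests. For triangle-freeness, approximate recovery is impossible when $\theta<3/4$.*

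Both statements are proved in Appendix C. For the proof of Theorem 1, we introduce the following notation.

- A *symmetric triple* $(G,G',D)$ is one in which $(G,D)$ has the law described above, and whose joint law is invariant under swapping $G$ with $G'$, permuting the vertices, and permuting the tests. The posterior sample gives such a triple. Lemmas 2–4 hold for every symmetric triple.
- Set $\delta=\mathbb E|G\setminus G'|/\bar k$, so that each $d$-set lies in $G\triangle G'$ with probability $2\delta q$.
- The *label* of a $d$-set $e$ is $L_e=(X_e,X'_e)$, the pair of its indicators in $G$ and $G'$. Let $X,X'$ be the restrictions of $G,G'$ to $[s]$. Let $L_{-e}$ collect the labels in $[s]$ other than $L_e$. Sums over $e$ range over the $d$-subsets of $[s]$.
- Let $Y\sim W_\gamma(\cdot\mid X)$ be a fresh outcome, independent of everything else given $X$.

The first lemma plays the role of a union bound over wrong graphs.

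**Lemma 2.** *For every function $\Xi$ of $(G,G')$,*
$$I(\Xi;D_1\mid G)\le H(\Xi\mid G)/T,\tag{2}$$
*and the same holds with $G'$ in place of $G$. Moreover,*
$$\mathbb E\,\mathrm{KL}\big(W_\gamma(\cdot\mid X)\,\|\,W_\gamma(\cdot\mid X')\big)\le\frac{16\,Nh(2\delta q)}{\gamma T}.\tag{3}$$

*Proof.* The $D_t$ are independent given $G$, so
$$H(\Xi\mid G)\ge I(\Xi;D\mid G)\ge\sum_tI(\Xi;D_t\mid G).$$
The terms of the sum are equal, which gives (2). The version for $G'$ follows by symmetry.

Let $\nu_G$ be the law of a random test and its outcome on $G$ under $W_\gamma$. Let $\mu$ be the conditional law of $D_1$ given $(G,G')$. By (2),
$$\mathbb E\,\mathrm{KL}(\mu\|\nu_G)=I(G';D_1\mid G)\le H(G\triangle G')/T\le Nh(2\delta q)/T,$$
and likewise for $\nu_{G'}$. By (F3) and the triangle inequality, $\mathbb E\,\mathrm{Hel}^2(\nu_G,\nu_{G'})\le4Nh(2\delta q)/T$. By vertex symmetry, the left side equals $\mathbb E\,\mathrm{Hel}^2(W_\gamma(\cdot\mid X),W_\gamma(\cdot\mid X'))$. The last part of (F3) now gives (3). ∎

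In the next two lemmas, we assume that
$$\delta\ge n^{-d-1},\qquad\text{and hence}\qquad h(2\delta q)=O(\delta q\log n).\tag{4}$$
Take $\alpha$ from (1) with $j=1$, and set $R=\lceil msn^{\alpha/2}\rceil$. Then $ms/R$ and $R/n$ are both $O(n^{-\alpha/2})$.

Let $P$ be a set of *pinned* vertices outside $[s]$. Let $Z$ collect the labels of the $d$-subsets of $[s]\cup P$ that meet $P$. Let $Z_e$ collect those of them that lie in $e\cup P$.

**Lemma 3.** *Under (4), there is $r\le R$ such that, when $|P|=r$,*
$$\sum_eI(L_e;L_{-e},Z\mid Z_e)=o(\delta),\tag{5}$$
$$I(X_e;Z_e)=I(X'_e;Z_e)=O\big(\delta q\,(R/n)\log n\big).\tag{6}$$

*Proof.* Let $|P|=t\le R$, and let $Z^*$ collect the labels of all $d$-subsets of $[n]$ that meet $P$. There are at most $dtN/n$ such sets, and $Z^*$ is equivalent to the restrictions of $G$ and $G\triangle G'$ to them. The indicators $X_e$ with $e\cap P=\emptyset$ are independent of each other and of the first restriction. Therefore,
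$$\binom{n-t}{d}I(X_e;Z^*)\le I\big((X_e)_{e\cap P=\emptyset};Z^*\big)\le\frac{dtN}{n}\,h(2\delta q).$$
Thus $I(X_e;Z_e)=O(R/n)\,h(2\delta q)$, which proves (6) for every $t\le R$.

Let $a(t)=H(L_e\mid Z_e)$ when $|P|=t$. This is non-increasing in $t$. For large $n$,
$$a(0)\le h(q)+h(2\delta q),\qquad a(R)\ge h(q)-I(X_e;Z_e)\ge h(q)-h(2\delta q).$$
Hence some multiple $r\le R-s$ of $s$ satisfies $a(r)-a(r+s)\le2h(2\delta q)/\lfloor R/s\rfloor$.

The pair $(L_{-e},Z)$ consists of all labels in $[s]\cup P$ other than $L_e$. By vertex symmetry, each term of (5) therefore equals $a(r)-a(r+s-d)$. The sum is $O(\delta\,(ms/R)\log n)=o(\delta)$. ∎

Fix this $r$, and let $\eta=1/\log n$. Call $e$ *good* if $\mathbb P[X_e=1\mid Z_e]$ and $\mathbb P[X'_e=1\mid Z_e]$ are both at most $\eta$, and *bad* otherwise. For large $n$, a Bernoulli law with mean above $\eta$ has divergence at least $\eta$ from $\mathrm{Bernoulli}(q)$. So (6) gives $\mathbb P[e\text{ bad}]=o(\delta q)$, and
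$$u:=\mathbb P[X_e=1,\ X'_e=0,\ e\text{ good}]=(1-o(1))\,\delta q.\tag{7}$$

Define the *visible part* $V$ of $X$ by $V_e=X_e\cdot\mathbf 1\{X'_e=1\text{ or }e\text{ is bad}\}$. The key lemma says that the missed edges carry at least their proportional share of the information in a test.

**Lemma 4.** *Under (4), $I(X;Y\mid X',V,Z)\ge\delta\,(I_\gamma-o(1))$.*

*Proof.* We proceed in three steps.

**Chain rule.** Order the $d$-subsets of $[s]$. Put $O_e=(X_{<e},Y)$, $U=(X',V,Z)$ and $U_e=(X'_e,V_e,Z_e)$. The variable $U_e$ contains $Z_e$ and is a function of $(L_e,Z_e)$, so
$$I(X_e;L_{-e},Z\mid U_e)\le I(L_e;L_{-e},Z\mid Z_e).$$
Also, $(X_{<e},U)$ is a function of $(U_e,L_{-e},Z)$. Using (5), we obtain
$$I(X;Y\mid U)=\sum_e\big[H(X_e\mid X_{<e},U)-H(X_e\mid O_e,U)\big]\ge\sum_eI(X_e;O_e\mid U_e)-o(\delta).\tag{8}$$

Let $\Lambda_e$ be the likelihood ratio of $O_e$ given $X_e=1$ against $X_e=0$, with no other conditioning. Then $\Lambda_e\in[\gamma,1/\gamma]$. Let $J_e=\mathbb E_1\log\Lambda_e$. Comparing with the law of $O_e$ given $X_e=0$ shows that $I(X_e;O_e)\le qJ_e$. Since the $X_e$ are independent,
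$$I_\gamma=\sum_eI(X_e;O_e)\le q\sum_eJ_e.\tag{9}$$
Furthermore, $J_e=\mathbb E_0[\Lambda_e\log\Lambda_e-\Lambda_e+1]=\Omega(\mathbb E_0(\Lambda_e-1)^2)$. It follows that $\Lambda_e-1$ and $\log\Lambda_e$ have second moments $O(J_e)$ under both $\mathbb E_0$ and $\mathbb E_1$. We also have
$$\mathbb E_0[\Lambda_e-1]=0,\qquad\mathbb E_1[\Lambda_e-1]=\mathbb E_0(\Lambda_e-1)^2=O(J_e).\tag{10}$$

**Averaging.** Let $\phi$ be $\log\Lambda_e$ or $\Lambda_e-1$, and let $\psi\in[0,1]$ be a function of $(L_e,Z_e)$. Permuting the vertices outside $e\cup P$ leaves $\psi$ unchanged. Hence $\mathbb E[\psi\phi]=\mathbb E[\psi\bar\phi]$, where $\bar\phi$ averages $\phi$ over the outcome and over all ways of filling the other $s-d$ positions from $[n]\setminus(e\cup P)$.

The average $\bar\phi$ depends only on $G$. We can therefore apply Lemma 1 to $\mathbb E[\phi\mid X]$, with $K=\Omega(n/s)$ and $\lambda=\eta$. This gives
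$$\big|\mathbb E[\psi\phi]-\mathbb E[\psi\,\mathbb E_{X_e}\phi]\big|\le\epsilon_e\,\mathbb E\psi+n^{-\omega(1)},\qquad\epsilon_e=O\Big(\eta J_e+\frac{s\log^3n}{n}\Big).\tag{11}$$

**Variational bound.** Let $\chi=\mathbf 1\{X'_e=0,\ e\text{ good}\}$ and $\pi=\mathbb P[X_e=1\mid U_e]$. Both are functions of $U_e$. When $\chi=1$, we have $\pi\le\eta/(1-\eta)\le2\eta$. Moreover, $\mathbb E[\chi\pi]=\mathbb E[\chi X_e]=u$.

Mutual information can only decrease if the true posterior in its definition is replaced by a trial posterior. We use the trial posterior that gives $X_e=1$ probability $\pi\Lambda_e/(1-\pi+\pi\Lambda_e)$ when $\chi=1$, and probability $\pi$ otherwise. Then
$$\begin{aligned}I(X_e;O_e\mid U_e)&\ge\mathbb E\big[\chi\big(X_e\log\Lambda_e-\log(1+\pi(\Lambda_e-1))\big)\big]\\&\ge\mathbb E[\chi X_e\log\Lambda_e]-\mathbb E[\chi\pi(\Lambda_e-1)].\end{aligned}$$
Apply (11) with $\psi=\chi X_e$ and with $\psi=\chi\pi$. Using (10) and $\mathbb E[\chi\pi X_e]\le2\eta u$, we get
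$$I(X_e;O_e\mid U_e)\ge u\big[(1-O(\eta))J_e-O(s\log^3n/n)\big]-n^{-\omega(1)}.$$
Sum over $e$ and substitute into (8). The lemma follows from (4), (7), (9) and $ms\log^3n=o(n)$. ∎

*Proof of Theorem 1.* If (4) fails, then $\mathbb E|G\triangle G'|=2\delta\bar k\le2/n$, which suffices for both (a) and (b). We may therefore assume (4) in these parts.

**Exact recovery.** A mutual information is at most the expected divergence from any reference law that depends only on the conditioning. Taking this law to be $W_\gamma(\cdot\mid X')$, and using Lemma 4 and (3), we get
$$\delta(I_\gamma-o(1))\le\mathbb E\,\mathrm{KL}\big(W_\gamma(\cdot\mid X)\|W_\gamma(\cdot\mid X')\big)=O\Big(\frac{\delta\bar k\log n}{T}\Big).$$
This is impossible when $C_0$ and $n$ are large. Thus (4) fails, proving (b).

**Approximate recovery.** We first show that $(V,Z)$ makes the outcomes on $G$ and $G'$ nearly independent. Let $\widetilde{\mathbb P}$ be the law under which $Z$ is unchanged and, given $Z$, the labels $L_e$ are independent with laws $\mathbb P[L_e\in\cdot\mid Z_e]$. By the chain rule and (5), the two laws of $(X,X',Z)$ satisfy
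$$\mathrm{KL}(\mathbb P\|\widetilde{\mathbb P})=\sum_e\big[H(L_e\mid Z_e)-H(L_e\mid L_{<e},Z)\big]=o(\delta).\tag{12}$$

Under $\widetilde{\mathbb P}$, the labels remain independent given $(V,Z)$. If $e$ is bad or $V_e=1$, then $X_e$ is determined. Otherwise $X_eX'_e=0$ and both indicators have conditional mean at most $2\eta$, so their correlation is $O(\eta)$. By (F4), any two $[0,1]$-valued functions of $X$ and of $X'$ have conditional covariance $O(\eta)$.

Let $Q(y\mid V,Z)=\widetilde{\mathbb E}[W_\gamma(y\mid X)\mid V,Z]\ge\gamma$. By (12), (F1) and the covariance bound,
$$\mathbb E\sum_y\frac{W_\gamma(y\mid X')\,W_\gamma(y\mid X)}{Q(y\mid V,Z)}=\widetilde{\mathbb E}\sum_yW_\gamma(y\mid X')+o(1)=1+o(1).\tag{13}$$

We now transfer this to the actual tests. Fix a list $P^*$ of $2R$ vertices. For a test $S$, pin the first $r$ vertices of $P^*$ that are not in $S$, and define $V^S,Z^S$ as above. For each $S$, the tuple $(G[S],G'[S],V^S,Z^S)$ has the law of $(X,X',V,Z)$. Define
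$$\iota(S,y)=\log\frac{W_\gamma(y\mid G[S])}{Q(y\mid V^S,Z^S)},\qquad|\iota|\le\log(1/\gamma).$$

Let $\Xi$ consist of $G\cap G'$ and the edges of $G'$ that meet $P^*$. The function $\iota$ is determined by $(G,\Xi)$, and
$$H(\Xi\mid G)\le\bar k\log2+O(R/n)\,Nh(q)=O(\bar k).$$
So (2) gives $I(\Xi;D_1\mid G)=o(1)$. By (F1), replacing $D_1$ by a fresh sample from $\nu_G$ changes $\mathbb E\,\iota(D_1)$ by $o(1)$. Hence
$$\mathbb E\,\iota(D_1)\ge H(Y\mid V,Z)-H(Y\mid X)-o(1)\ge I(X;Y\mid X',V,Z)-o(1)\ge\delta I_\gamma-o(1).$$

On the other hand, (13) says that $\mathbb E\exp(\iota)=1+o(1)$ when $D_1$ is replaced by a fresh sample from $\nu_{G'}$. The divergence of the actual law of $(G,G',D_1)$ from this modified law is $I(G;D_1\mid G')$. By (F2) and (2),
$$\delta I_\gamma-o(1)\le I(G;D_1\mid G')\le\frac{H(G\mid G')}{T}.$$

Describing $G\cap G'$ and $G\setminus G'$ separately gives
$$H(G\mid G')\le\bar k\log2+Nh(\delta q)\le\delta\bar k\log(1/q)+O(\bar k).$$
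Thus $\delta I_\gamma\le\delta I_W/(1+\varepsilon)+o(1)$. Choosing $\gamma$ so that $I_\gamma\ge I_W/(1+\varepsilon/2)$ yields $\delta=o(1)$, proving (a).

**Converse.** The outcomes are conditionally independent and the tests are independent of $G$, so $I(G;\widehat G)\le TI_W$. Approximate recovery gives $H(G\mid\widehat G)\le Nh(o(q))$, and hence
$$I(G;\widehat G)\ge(1-o(1))\,\bar k\log(1/q).\tag{14}$$
This proves (c). ∎

## IV. Exact Recovery at the Shannon Limit via Noise Sensitivity

From now on, $d=2$ and $\mathcal Y=\{0,1\}$. Following [17], we call $f$ *noise sensitive* if $\sum_{1\le|A|\le t}\hat f(A)^2\to0$ for every fixed $t$.

**Theorem 2.** *Fix $\theta\in(0,1)$ and $\varepsilon>0$. Let $W$ be an informative, noise-sensitive binary rule with $m\le\bar k^{1/5-\varepsilon}$. For sufficiently small $\gamma$, the scheme of Section III achieves exact recovery with $T=\lceil(1+\varepsilon)T^*\rceil$ tests.*

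*Proof.* Here we write $f$ for $W_\gamma(1\mid\cdot)$, which only multiplies the non-constant Fourier coefficients by $1-2\gamma$.

By Theorem 1(a), there is $\xi\to0$ such that $|G\triangle G'|\le\xi\bar k$ with probability $1-o(1)$. Redefine $G'$ to equal $G$ when this event fails. The event is symmetric in $G$ and $G'$, so we still have a symmetric triple. It suffices to derive a contradiction from (4) for this triple.

We take $\alpha$ from (1) with $j=2$, so that $mR/n=O(n^{-\alpha/2})$. Then (6) gives $\sum_eI(X_e;Z_e)=o(\delta)$.

**A product model.** Let $\widehat{\mathbb P}$ be the following law. The variable $Z$ is unchanged, and $X\sim\mathrm{ER}(s,q)$ is independent of $Z$. Each $X'_e$ is then drawn independently from its true conditional law given $(X_e,Z_e)$, with $X'_e=X_e$ where that law is undefined. By (12),
$$\mathrm{KL}(\mathbb P\|\widehat{\mathbb P})=\mathrm{KL}(\mathbb P\|\widetilde{\mathbb P})+\sum_eI(X_e;Z_e)=o(\delta).$$
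By (F3), every $[0,1]$-valued $g$ therefore satisfies $\widehat{\mathbb E}g\le2\mathbb Eg+o(\delta)$. Combining this with (3) and (F1) gives
$$\widehat{\mathbb E}(f(X)-f(X'))^2=O(\delta).\tag{15}$$

Let $\beta_e=\widehat{\mathbb P}[X'_e=0\mid X_e=1,Z_e]\cdot\mathbf 1\{e\text{ good}\}$. The two laws of $(L_e,Z_e)$ have divergence $I(X_e;Z_e)=o(\delta q)$. So (F3) gives $u\le2q\,\mathbb E\beta_e+o(\delta q)$, and (7) gives $\mathbb E\beta_e\ge\delta/3$ for large $n$.

For good $e$, the events $L_e=(1,0)$ and $L_e=(0,0)$ have $\widehat{\mathbb P}$-probabilities $q\beta_e$ and at least $(1-q)/2$ given $Z$. Keeping only the contribution of $X'_e=0$, we see that the conditional variance of $X_e$ given $(X'_e,Z)$, averaged over $X'_e$, is at least $q(1-q)\beta_e/2$. The labels are independent given $Z$, so the conditional expectations of distinct Fourier characters are orthogonal. It follows that
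$$\widehat{\mathbb E}(f(X)-f(X'))^2\ge\widehat{\mathbb E}\,\widehat{\mathrm{Var}}(f(X)\mid X',Z)\ge\sum_A\hat f(A)^2\,\mathbb E\Big[1-\prod_{e\in A}\Big(1-\frac{\beta_e}2\Big)\Big].\tag{16}$$

**Disjoint pairs.** We claim that $\mathbb E\beta_e\beta_{e'}=o(\delta)$ for disjoint $e,e'$. Split $[s]$ into two halves, and let $\Gamma_i$ count the edges of $X\setminus X'$ inside half $i$. Put
$$g=\prod_{i=1}^2\min\Big\{1,\frac{\Gamma_i}{1+m}\Big\}.$$
Since $|G\setminus G'|\le\xi\bar k$, two fixed disjoint pairs both lie in $G\setminus G'$ with probability at most $2\,\mathbb E|G\setminus G'|^2/N^2\le2\xi\delta q^2$. Hence $\mathbb Eg\le2\xi\delta$, and so $\widehat{\mathbb E}g=o(\delta)$.

Under $\widehat{\mathbb P}$ and given $Z$, the $\Gamma_i$ are independent sums of independent indicators. Their means $\mu_i$ are at most $m$, and at least $q$ times the sum of the $\beta_e$ inside half $i$. Using $\min\{1,x\}\ge x-x^2/4$, factor $i$ of $g$ has conditional mean at least $3\mu_i/(4(1+m))$. Since $m=\Omega(1)$, we get $\widehat{\mathbb E}g=\Omega(\mathbb E\beta_e\beta_{e'})$, proving the claim.

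Let $\bar\beta$ be the average of $\beta_e$ over the pairs in $[s]$. The claim implies
$$\mathbb E\bar\beta^2\le o(\delta)+O(1/s)\,\mathbb E\beta_e=o(\mathbb E\beta_e).$$

**Large Fourier sets.** Fix $t$. A graph $A$ with more than $2t^2$ edges contains a matching or a star with $t$ edges. We bound the expectation on the right of (16) using only these $t$ edges and Bonferroni's inequality. For a matching, it is at least $t\,\mathbb E\beta_e/2-o(\delta)$.

For a star, exchangeability lets us place it uniformly at random in $[s]$. Let $a_c$ be the average of $\beta_e$ over the pairs at a vertex $c$, and call $c$ *light* if $a_c\le1/t$. Given $Z$ and a light center $c$, the average over the leaves is at least
$$ta_c/2-t^2a_c^2/8\ge ta_c/4.$$
At most a fraction $t\bar\beta$ of the vertices are not light, so at most a fraction $t^2\bar\beta^2$ of the pairs have no light endpoint. Averaging over $c$ gives the lower bound $\frac t8\,\mathbb E[\bar\beta-t^2\bar\beta^2]$.

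In both cases, the bound is at least $t\delta/25$ for large $n$. By noise sensitivity, (16) is then at least $(\mathrm{Var}(f)-o(1))\,t\delta/25$. This contradicts (15) when $t$ is a sufficiently large constant. ∎

**Corollary 2.** *If $\theta>5/6$, then $G$ can be recovered exactly from $(1+\varepsilon)\bar k\log_2(1/q)$ non-adaptive tests that report whether an induced subgraph is connected.*

*Proof.* Choose $s$ with $sq=\log s-\log\log2+o(1)$. Then $\mathrm{ER}(s,q)$ is connected with probability $1/2+o(1)$, and connectivity agrees with the absence of isolated vertices with probability $1-o(1)$ [18]. The latter property is noise sensitive whenever its probability is bounded away from $0$ and $1$ [19]. So connectivity is noise sensitive and $I_W\to\log2$. Finally, $m=n^{2-2\theta+o(1)}$, and $2-2\theta<2\theta/5$. ∎

## V. Polynomial Decoding Time via Blocks and Parabolas

In this section, $W$ is informative, $f$ is monotone, and $m\le\bar k^{1/17-\varepsilon}$. By swapping the outcomes if necessary, we assume that adding an edge cannot decrease $f$. The decoder may evaluate $f$ at unit cost.

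### A. Slots and Blocks

Split the positions $[s]$ into $\ell=\min\{s,\lceil C_1m\rceil\}$ *slots* of nearly equal size, where $C_1$ is a large constant. By [20], there are positive integers $c_1<\dots<c_\ell=O(\ell^2)$ whose sums $c_i+c_j$, $i\le j$, are all distinct. Let $w=2c_\ell$, and let $p$ be the smallest prime above $(1+m)w$. Then $p=O(m^3)$.

Partition $[n]$ into $p^2$ *blocks* of nearly equal size $b\approx n/p^2$, indexed by the points of $\mathbb F_p^2$. By (1) with $j=8$,
$$b/s=\Omega(m^2n^{\alpha}).\tag{17}$$

Two blocks with different first coordinates determine a *slope* in $\{0,\dots,p-1\}$. Two distinct blocks form a *seed* if they have the same first coordinate or their slope is less than $w$. There are $O(wp^3)$ seeds. A *seed pair* is a pair of vertices in the union of a seed. This includes every pair inside a block.

### B. Testing and Decoding Procedures

Let $C_2$ be a large constant. All tests are drawn independently, and they are of two kinds.

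- **Seed tests.** For each seed, take $\lceil C_2mqb^2\log n\rceil$ uniformly random tests inside the union of its two blocks.
- **Sweep tests.** Repeat the following $\lceil C_2\bar k\log n\rceil$ times. Draw $x_0,y_0,t\in\mathbb F_p$ and $z\in\mathbb F_p\setminus\{0\}$ uniformly. Fill each slot $i$ with uniformly random distinct vertices from the block
$$\big(x_0+zc_i,\ \ y_0+z(tc_i+c_i^2)\big).$$

The blocks of a sweep test lie on a parabola, and the slope between slots $i\ne j$ is $t+c_i+c_j$ modulo $p$. Conversely, prescribing two blocks with different first coordinates for slots $i\ne j$ determines $z$, $x_0$, $t$ and $y_0$ uniquely, in that order.

Each kind of test has a set of *usable* pairs of positions, and each usable pair $e$ has a *past* $\mathcal P(e)$. In a seed test, all pairs are usable and all pasts are empty. In a sweep test, a pair is usable if it joins distinct slots $i,j$. Its past consists of the usable pairs with a smaller value of $c_i+c_j$.

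With expectations taken under $\mathrm{ER}(s,q)$, define
$$g_e^x=\mathbb E[f\mid X_{\mathcal P(e)},X_e=x],\qquad\phi_e=g_e^1-g_e^0,\qquad\kappa_e=\mathbb E\phi_e^2.$$
If a test with outcome $Y$ places a pair of vertices at a usable $e$, it gives that pair the *score*
$$\sigma=\phi_e\cdot\big(Y-\tfrac12(g_e^0+g_e^1)\big).$$
Otherwise, the score is zero. Note that
$$\mathbb E_x\sigma=(2x-1)\kappa_e/2,\qquad\sigma^2\le\phi_e^2\le1.\tag{18}$$

The decoder declares a pair to be an edge if its total score is positive. It processes the pairs in the following order.

1. Decide each seed pair, using the tests of one seed that contains it.
2. For $\tau=w,\dots,p-1$, decide each pair whose blocks have slope $\tau$, using the sweep tests.

If a pair of slope $\tau\ge w$ occupies $e$ in a sweep test, then every pair in $\mathcal P(e)$ has slope strictly between $\tau-w$ and $\tau$. These pairs have already been decided, and the decoder uses those decisions to compute the score.

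### C. Algorithmic Guarantees

Let $\kappa$ be the sum of $\kappa_e$ over the usable pairs.

**Lemma 5.** *For seed tests, $\kappa\ge v^2/(qm)$. For sweep tests, $\kappa\ge v/(2q)$ if $C_1$ is sufficiently large.*

*Proof.* Let $\partial_ef\in[0,1]$ be the change in $f$ when $X_e$ goes from $0$ to $1$. For seed tests, $\phi_e=\mathbb E\partial_ef$, and the Poincaré inequality gives
$$v\le q\sum_e\mathbb E(\partial_ef)^2\le q\sum_e\phi_e.$$
By Cauchy–Schwarz, $\kappa\ge v^2/(q^2M)=v^2/(qm)$.

For sweep tests, $q(1-q)\kappa_e$ is the sum of $\hat f(A)^2$ over the sets with $e\in A\subseteq\mathcal P(e)\cup\{e\}$. Since the sums $c_i+c_j$ are distinct, $q(1-q)\kappa$ counts every nonempty $A$ that has no pair inside a slot and no two pairs joining the same two slots.

If $\ell=s$, this covers every nonempty $A$. Otherwise, there are $O(M/\ell)$ pairs inside slots, and $O(M^2/\ell^2)$ choices of two pairs joining the same slots. The sets containing a given $e$ have Fourier weight at most $q\,\mathbb E(\partial_ef)^2\le q$. Those containing given $e,e'$ have weight at most $q^2\,\mathbb E(\partial_e\partial_{e'}f)^2\le q^2$. The uncounted weight is thus $O(m/\ell+m^2/\ell^2)$, which is at most $v/2$ for large $C_1$. ∎

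**Theorem 3.** *Fix $\theta\in(0,1)$ and $\varepsilon>0$. Let $W$ be an informative, monotone binary rule with $m\le\bar k^{1/17-\varepsilon}$. For suitable constants $C_1,C_2$, the above scheme achieves exact recovery with $O(\bar k\log n)$ tests. Its decoder has a randomized implementation using $\mathrm{poly}(n)$ time and evaluations of $f$.*

*Proof.* **Error probability.** We first analyze the scores computed from the true graph. Fix a pair of vertices with indicator $x$, and consider one of the tests used to decide it.

For each usable $e$ and each of its two orientations, the test places the pair there with the same probability $\rho$. For seed tests, $\rho=\Theta(b^{-2})$. For sweep tests, the uniqueness of the parameters gives $\rho=\Theta(p^{-4}b^{-2})=\Theta(n^{-2})$.

Given the placement, the other positions are filled uniformly from prescribed sets of size $\Theta(b)$. So Lemma 1 applies with $K=\Omega(b/s)$. We apply it with $\lambda=1/4$ to $\mathbb E[\sigma\mid X]$ and to $\phi_e^2$, use (18), and take a union bound over all pairs and placements. With probability $1-o(1)$, the graph then satisfies
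$$\mathbb E[(2x-1)\sigma\mid G,\text{placement}]\ge\kappa_e/4-\zeta,\qquad\mathbb E[\sigma^2\mid G,\text{placement}]\le2\kappa_e+\zeta,$$
where $\zeta=O(s\log^2n/b)$. By (17), $\zeta=o(m^{-2})$, and Lemma 5 gives $M\zeta=o(\kappa)$.

Given such a graph, the signed scores $(2x-1)\sigma$ of the tests are independent and bounded by $1$. Each has mean at least $\rho\kappa/4$ and second moment at most $5\rho\kappa$. By Lemma 5, the number $T'$ of tests used for the pair satisfies $T'\rho\kappa=\Omega(C_2\log n)$ in both cases. For large $C_2$, Bernstein's inequality shows that the total signed score exceeds $1$ with probability at least $1-n^{-3}$.

With probability $1-o(1)$, this holds for all pairs simultaneously. By induction along the decoding order, the decoder then always uses the true past and never errs.

**Decoding time.** Each value $g_e^x$ can be estimated to within $n^{-3}$, with failure probability $e^{-\Omega(n)}$, by averaging $f$ over $n^7$ random completions of the past. Only polynomially many values are needed. The estimates change each total score by $o(1)$, so no decision changes.

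**Number of tests.** Since $p\ge mw$, the number of seed tests is
$$O(wp^3\cdot mqb^2\log n)=O\Big(\frac{wm}{p}\,\bar k\log n\Big)=O(\bar k\log n).$$
The number of sweep tests has the same order. ∎

## VI. Conclusion

For informative tests with a fixed number of outcomes and at most $\bar k^{1/3-\varepsilon}$ expected edges, the number $I_W$ alone determines the asymptotic cost of approximately learning an Erdős–Rényi graph. Exact recovery costs at most a constant factor more.

We leave the following questions open:

1. Can the exponents $1/5$ and $1/17$ be raised to $1/3$? We have no matching obstruction for either.
2. Do all monotone rules admit decoding in time nearly linear in $\bar k$, as edge detection does [3], [4]?
3. Which rules remain efficient in tests beyond $m=\bar k^{1/3}$?
4. What is the sharp constant for exact recovery under a general rule that is not noise sensitive?

## Appendix A. Standard Inequalities

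Let $\mu,\mu'$ be laws on a finite set, and let $\mathrm{Hel}^2(\mu,\mu')=\sum(\sqrt\mu-\sqrt{\mu'})^2$.

**(F1)** (Pinsker) The total variation distance between $\mu$ and $\mu'$ is at most $\sqrt{\mathrm{KL}(\mu\|\mu')/2}$.

**(F2)** (Donsker–Varadhan) For every real function $g$, $\mathrm{KL}(\mu\|\mu')\ge\mathbb E_\mu g-\log\mathbb E_{\mu'}\exp(g)$.

**(F3)** $\mathrm{Hel}$ is a metric, and $\mathrm{Hel}^2$ is at most the divergence in either direction. For $0\le g\le1$, we have $\mathbb E_\mu g\le2\mathbb E_{\mu'}g+2\,\mathrm{Hel}^2(\mu,\mu')$, because $\mu\le2\mu'+2(\sqrt\mu-\sqrt{\mu'})^2$ pointwise. If $\mu'\ge\gamma$ pointwise, then
$$\mathrm{KL}(\mu\|\mu')\le\sum\frac{(\mu-\mu')^2}{\mu'}\le\frac4\gamma\,\mathrm{Hel}^2(\mu,\mu').$$

**(F4)** (Witsenhausen [21]) Let $(X_e,X'_e)$ be independent pairs of bits. Suppose that each pair has a constant member or has correlation at most $\varrho$ in absolute value. Then $|\mathrm{Cov}(g(X),g'(X'))|\le\varrho\sqrt{\mathrm{Var}\,g(X)\,\mathrm{Var}\,g'(X')}$ for all real functions $g,g'$.

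## Appendix B. Proof of Lemma 1

We use Hoeffding's argument for U-statistics [22]. Condition on $x$, and let $\bar\phi=\mathbb E[\phi(G[S])\mid G]$. This is the expectation, over the coupled tests $S^1,\dots,S^K$, of $K^{-1}\sum_i\phi(G[S^i])$.

For fixed tests, these $K$ terms share only the indicator $x$, so they are independent. By Jensen's inequality and the bound $\exp(y)\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E\exp\big(\pm\lambda K(\bar\phi-\mathbb E_x\phi)\big)\le\big(\mathbb E_x\exp(\pm\lambda(\phi-\mathbb E_x\phi))\big)^K\le\exp\big(K\lambda^2\,\mathbb E_x\phi^2\big).$$
Markov's inequality bounds the failure probability by $2\exp(-\log^2n)$. ∎

## Appendix C. Proofs of Proposition 1 and Corollary 1

*Proposition 1.* Take $q=n^{-1-\beta}$ for a small constant $\beta>0$. Let the test report whether its subgraph has two edges sharing $d-1$ vertices. Choose $s=\Theta(q^{-2/(d+1)})$ so that the expected number of such configurations tends to $1/2$.

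Distinct configurations with a common edge contribute $O(s^{d+2}q^3)=o(1)$ to the second moment. The first and second moment bounds therefore put the probability of a positive outcome in $[1/3-o(1),\,1/2+o(1)]$, so the rule is informative. Moreover,
$$m=\Theta\big(n^{(1+\beta)(d-1)/(d+1)}\big),\qquad\bar k=\Theta(n^{d-1-\beta}),$$
so the bound on $m$ holds for small $\beta$.

All outcomes are determined by the set $G_0$ of edges that belong to such a configuration in $G$. Since $nq\to0$, we have $\mathbb E|G_0|=o(\bar k)$. Hence $I(G;\widehat G)\le H(G_0)=o(\bar k\log(1/q))$, which contradicts (14). ∎

*Corollary 1.* Let $p_s$ be the probability that $\mathrm{ER}(s,q)$ has the property. It is non-increasing in $s$. It is below $1/2$ at $s=\lceil C/q\rceil$ for a large constant $C$, by the Poisson limit for triangles, by counting edges, or by a first moment bound on colorings [18]. Take the largest $s$ with $p_s>1/2$. Then $s\to\infty$ and $sq=O(1)$.

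Let $N_0$ count the isolated vertices of $\mathrm{ER}(s+1,q)$. Isolated vertices do not affect the property, so
$$p_s=\mathbb E\big[\mathbf 1\{\text{property holds}\}\,N_0\big]/\mathbb EN_0.$$
Since $\mathrm{Var}(N_0)/(\mathbb EN_0)^2\le1/\mathbb EN_0+q/(1-q)\to0$, we get $p_s=p_{s+1}+o(1)$. Thus $p_s\to1/2$ and $I_W\to\log2$. Also $m=O(1/q)$, so Theorem 1 applies when $\theta>3/4$.

If $\theta<3/4$, then $nq^2\to0$, and the expected number of edges lying in triangles is $o(\bar k)$. The last paragraph of the previous proof then applies. ∎

## References

[1] H. Abasi and N. H. Bshouty, "On learning graphs with edge-detecting queries," *ALT*, 2019.

[2] Z. Li, M. Fresacher, and J. Scarlett, "Learning Erdős–Rényi random graphs via edge detecting queries," *NeurIPS*, 2019.

[3] H. Ta and J. Scarlett, "A fast binary splitting approach for non-adaptive learning of Erdős–Rényi graphs," arXiv:2511.17240, 2025.

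[4] H. Ta, "Non-adaptive learning of sparse Erdős–Rényi graphs via affine splitting," arXiv:2609.33704, 2026.

[5] B. Austhof, L. Reyzin, and E. Tani, "Non-adaptive learning of random hypergraphs with queries," arXiv:2501.12771, 2025.

[6] H. Pham and H. Ta, "A fast hierarchical splitting approach for non-adaptive learning of random hypergraphs," arXiv:2605.09970, 2026.

[7] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick, "Optimal group testing," *COLT*, 2020.

[8] X. Cheng, S. Jaggi, and Q. Zhou, "Generalized group testing," *AISTATS*, 2022.

[9] G. Atia and V. Saligrama, "Boolean compressed sensing and noisy group testing," *IEEE Trans. Inf. Theory*, 2012.

[10] J. Scarlett and V. Cevher, "Limits on support recovery with probabilistic models: An information-theoretic framework," *IEEE Trans. Inf. Theory*, 2017.

[11] J. Niles-Weed and I. Zadik, "It was 'all' for 'nothing': Sharp phase transitions for noiseless discrete channels," arXiv:2102.12422, 2021.

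[12] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[13] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *SODA*, 2012.

[14] A. Coja-Oghlan, F. Krzakala, W. Perkins, and L. Zdeborová, "Information-theoretic thresholds from the cavity method," *Adv. Math.*, 2018.

[15] D. Aldous, "Representations for partially exchangeable arrays of random variables," *J. Multivariate Anal.*, 1981.

[16] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.

[17] I. Benjamini, G. Kalai, and O. Schramm, "Noise sensitivity of Boolean functions and applications to percolation," *Publ. Math. IHÉS*, 1999.

[18] B. Bollobás, *Random Graphs*, 2nd ed. Cambridge Univ. Press, 2001.

[19] E. Lubetzky and J. E. Steif, "Strong noise sensitivity and random graphs," *Ann. Probab.*, 2015.

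[20] P. Erdős and P. Turán, "On a problem of Sidon in additive number theory, and on some related problems," *J. London Math. Soc.*, 1941.

[21] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, 1975.

[22] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.
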